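\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\begin{document}

\title{Well-Supported Equilibria of Networked Markov Teams on a Grid:\\ Nonlocality, Hardness, and a Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to coordinate coupled dynamic systems is to give every agent the sum of all local rewards and to seek an equilibrium of the resulting Markov potential game. We show that this approach can fail to scale when the equilibrium condition must hold at every state. For every rational discount factor $\gamma\in(0,1)$, there are a constant $c>0$ and games with $n$ agents on a square grid, with nearest-neighbor dynamics and local state and action sets of constant size, in which every well-supported $c$-equilibrium needs an observation radius above $\sqrt n/2$. In a second such family, polynomial-size circuits cannot implement well-supported $c$-equilibria unless $\NP\subseteq\Ppoly$, even if they read the global state. Both results also cover deterministic $c$-equilibria and arbitrary stationary $(c/n)$-equilibria. We then show that a small change in the design removes the obstruction. If each agent has the option of paying a fee $\eta$ that does not affect the dynamics, every such game on a grid of fixed dimension has a well-supported $2\eta$-equilibrium of radius $O(\eta^{-2}\log(2/\eta))$. This policy is computed from the local model, is within $\eta/(1-\gamma)$ per agent of the centralized optimum, and needs no weak coupling assumption.
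\end{abstract}

\section{Introduction}
A designer who must coordinate many coupled systems can rarely compute an optimal joint decision. Game theoretic control asks for less. The systems become players of a potential game, and the goal becomes a joint decision that no single player can improve~\cite{mas}. The premise is that such an equilibrium is much easier to obtain than an optimum.

For one-shot problems, this premise is sound. If the potential is a sum of $n$ bounded local terms, best responses reach a deterministic $\epsilon$-equilibrium in $O(n/\epsilon)$ steps. Balliu et al.~\cite{balliu} showed that local potential problems on bounded-degree graphs can even be solved with information from a polylogarithmic radius.

The dynamic counterpart is the Markov potential game (MPG). An MPG has a deterministic equilibrium, and independent policy gradient methods converge in it~\cite{leonardos,fox}. The basic example is the team game, in which all agents receive the designer's reward. Its equilibria are the agent-by-agent optimal policies of~\cite{bertsekas}. These algorithms store an entry for every global state, and a network has exponentially many global states.

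Building on the exponential decay property of~\cite{qu}, Shibl and Gupta~\cite{sg} proposed to restrict each agent to its $\kappa$-hop neighborhood. They ask for a strong guarantee: approximate equilibrium at \emph{every} state, against deviations that use the \emph{global} state, with $\kappa$ independent of $n$. They state such a guarantee for MPGs with local rewards, which we do not use, and they name team coordination as the intended application. Related results either consider only local deviations~\cite{qu,zhou} or impose conditions that make influence decay along the network~\cite{zhang,chakraborty,neuman}. They leave open whether a strongly coupled dynamic team has any scalable equilibrium for a learning algorithm to find.

We answer this question for well-supported equilibria, in which every action that is played is nearly a best response. On the square grid, at a fixed discount factor and a fixed accuracy, such an equilibrium may require an agent to observe half the width of the network. Other ways of compressing the global state do not help either, since evaluating any such equilibrium at one given state is $\NP$-hard under randomized reductions (Theorem~\ref{thm:main}). For mixed equilibria that are not well-supported, we obtain the same conclusions at accuracy of order $1/n$. On the other hand, the designer can remove the obstruction by letting each agent pay a small and otherwise useless fee. A near-optimal well-supported equilibrium of bounded radius then exists for all local dynamics on a grid (Theorem~\ref{thm:fee}).

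Earlier hardness results concern different problems. Optimal policies of succinctly described Markov decision processes may lack small representations~\cite{allender,liberatore}, but optimality is the requirement that the game theoretic approach drops. Stationary equilibria of explicitly given general-sum Markov games are $\mathsf{PPAD}$-hard at a constant discount factor~\cite{dgz,jms}, whereas explicitly given teams are easy. From those reductions we take the idea that best responses can restore a signal weakened by discounting. Here this must be done with identical interests. Our paths of decreasing weights resemble the lower bound of~\cite{balliu}, and their recursive substitution resembles the hierarchical lattices of statistical physics~\cite{berker}.

Section~\ref{sec:model} defines the games and the equilibrium notions. Section~\ref{sec:limits} proves the impossibility result, and Section~\ref{sec:alg} presents the remedy. Section~\ref{sec:examples} gives two examples, one of which carries the hardness over to MPGs with local rewards at inverse polynomial accuracy. Section~\ref{sec:conclusion} lists what remains open.

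\section{Model}
\label{sec:model}
\subsection{Markov Potential Game}
We use the network model of~\cite{sg}. There are $n$ agents on the vertices of a graph. The set $\cN_i^\kappa$ contains the agents within $\kappa$ hops of agent $i$, including $i$, and $\cN_i=\cN_i^1$. A \emph{team game} is specified as follows.
\begin{itemize}
\item Agent $i$ has a finite state set $\mathcal S_i$ and a finite action set $\mathcal A_i$.
\item The transition probabilities are $P(s'|s,a)=\prod_i P_i(s_i'|s_{\cN_i},a_{\cN_i})$.
\item There are local rewards $r_i(s_{\cN_i},a_{\cN_i})\in[0,1]$, and every agent receives $R=\sum_i r_i$.
\item Rewards are discounted by $\gamma\in(0,1)$.
\end{itemize}
Policies are stationary, and the agents randomize independently. A joint policy $\pi$ is \emph{$\kappa$-hop} if each $\pi_i(\cdot|s)$ depends only on $s_{\cN_i^\kappa}$. Let $V^\pi(s)$ and $Q^\pi(s,a)$ be the value function and Q-function of $R$. Let $Q_i^\pi(s,a_i)$ be the average of $Q^\pi(s,a)$ over $a_{-i}\sim\pi_{-i}(\cdot|s)$, and let $V^*$ be the optimal value function. The game is an MPG with potential $V^\pi$.

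\begin{definition}[Approximate Equilibria]
A joint policy $\pi$ is an \emph{$\epsilon$-equilibrium} if $V^{(\pi_i',\pi_{-i})}(s)\le V^\pi(s)+\epsilon$ for all $i$, $\pi_i'$, and $s$. It is a well-supported $\epsilon$-equilibrium, or \emph{$\epsilon$-supported}, if for all $i$, $s$, and $a_i$,
\[
\pi_i(a_i|s)>0\quad\Longrightarrow\quad Q_i^\pi(s,a_i)\ge \max_{a_i'}Q_i^\pi(s,a_i')-\epsilon .
\]
\end{definition}

The first notion is that of~\cite{sg}, and the second is used in~\cite{dgz}. The value of a best response dominates $V^\pi$ at all states, so an $\epsilon$-equilibrium satisfies
\begin{equation}
\label{eq:onestep}
Q_i^\pi(s,a_i)\le V^\pi(s)+\epsilon\qquad\text{for all } i,s,a_i .
\end{equation}
Conversely, summing (\ref{eq:onestep}) along a deviation shows that it implies an $\epsilon/(1-\gamma)$-equilibrium. Hence every deterministic $\epsilon$-equilibrium is $\epsilon$-supported, and every $\epsilon$-supported policy is an $\epsilon/(1-\gamma)$-equilibrium.

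\subsection{Independent Natural Policy Gradient Algorithm}
Supported policies are the natural limits of learning with an accurate critic. Starting from full support and using a fixed step size $\chi>0$, the $\kappa$-hop algorithm updates
\begin{equation}
\label{eq:npg}
\pi_i^{t+1}(a_i|s_{\cN_i^\kappa})\propto\pi_i^{t}(a_i|s_{\cN_i^\kappa})\exp\big(\chi\hat A_i^t(s_{\cN_i^\kappa},a_i)\big).
\end{equation}
Suppose that $\pi^t\to\pi$ and that $\hat A_i^t$ is always within $\epsilon/2$ of $Q_i^{\pi^t}-V^{\pi^t}$ at every state and action. If $Q_i^\pi(s,a_i')>Q_i^\pi(s,a_i)+\epsilon$, then $\pi_i^t(a_i|s)/\pi_i^t(a_i'|s)$ eventually decreases geometrically. Thus $\pi$ is $\epsilon$-supported.

\subsection{Problem Considered}
We fix $\gamma$ and $\epsilon$ and let the network grow. We ask whether an $\epsilon$-supported policy exists with a radius independent of $n$, or at least with a circuit of size polynomial in $n$.

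Throughout, $|x-y|$ denotes Hamming distance, and constants in $O(\cdot)$ may depend on $\gamma$ and on the dimension of the grid. We use two published results.

\begin{theorem}[Sipser and Spielman~\cite{ss}]
\label{thm:code}
There is an absolute constant $\alpha>0$ for which one can construct, in time polynomial in $\nu$, a binary linear code of dimension at least $\nu$ and some length $N$, together with a circuit of fan-in two and depth $O(\log N)$ that maps every word within distance $\alpha N$ of a codeword to that codeword.
\end{theorem}

\begin{theorem}[Valiant and Vazirani~\cite{vv}]
\label{thm:vv}
Suppose that a randomized procedure finds, with probability at least $2/3$, the satisfying assignment of every 3-CNF formula that has exactly one. If it runs in polynomial time, then $\NP=\mathsf{RP}$. If it has circuits of polynomial size, then $\NP\subseteq\Ppoly$.
\end{theorem}

\section{Limits of Scalability}
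\label{sec:limits}

\begin{theorem}
\label{thm:main}
For every rational $\gamma\in(0,1)$, there are constants $c>0$ and $C$ for which the following hold. All games are team games on square grids, with deterministic transitions and $|\mathcal S_i|,|\mathcal A_i|\le C$. Call a policy \emph{accurate} if it is $c$-supported or is a $(c/n)$-equilibrium.
\begin{itemize}
\item[(a)] For every sufficiently large square number $n$, there is a game with $n$ agents that has no accurate $\kappa$-hop policy with $\kappa\le\sqrt n/2$.
\item[(b)] For all large $\nu$, there are a game $\Gamma_\nu$ and a map from 3-CNF formulas $\varphi$ on $\nu$ variables to states $s_\varphi$ of $\Gamma_\nu$, both computable in time polynomial in $\nu$, with the following property. If $\varphi$ has exactly one satisfying assignment, then under every accurate policy, $\nu$ designated bits of the joint action at $s_\varphi$ equal that assignment with probability at least $2/3$.
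\end{itemize}
Consequently, unless $\NP\subseteq\Ppoly$, randomized circuits of polynomial size cannot sample the actions of accurate policies of the games $\Gamma_\nu$.
\end{theorem}

In particular, in the games of part (a) with $\kappa\le\sqrt n/2$, the iteration (\ref{eq:npg}) cannot both converge and keep its advantage error below $c/2$. The game in part (b) does not depend on $\varphi$, so the circuit bound allows unlimited offline computation.

Two effects drive the proof. First, an agent anticipates how others will respond to its action, and this couples it to agents that are not its neighbors. Discounting weakens the coupling at each step, but parallel responses restore it, and the plane has room for them. Second, the equilibrium condition passes information backward in time without loss. If the agents will play a secret word tomorrow, they can be led to it one bit at a time today. An exhaustive search that ends exponentially far in the future then determines what is played now.

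We establish these effects in four lemmas. Fix
\begin{gather*}
m=\lceil 4/\gamma^2\rceil,\qquad L=4m^2,\qquad \delta=\min\{1/(2L),\gamma\alpha/8\},\qquad M=3/\gamma,\\
\theta=1/(8m),\qquad \rho_*=256m^6,\qquad \ell_0=2m^2\rho_* .
\end{gather*}

\subsection{Coupling Distant Agents}
We first describe one run of a finite-horizon interaction, in which depth plays the role of time.

\begin{definition}[Gadget]
A \emph{gadget} consists of Boolean variables $x_v$ called \emph{nodes}, fixed Boolean \emph{parameters}, and real functions $f_e$ of these called \emph{terms}. Nodes and parameters sit at points of the plane. Nodes and terms have integer depths $k(v),k(e)\ge0$, and no term involves a node deeper than itself. A \emph{bit} is a parameter, or a Boolean function of nodes that share a point and a depth.

Nodes of depth $0$ are \emph{inputs}. Every other node $v$ is \emph{inner} and has a \emph{source}, which is either another node of the same depth or a bit that involves only smaller depths. Following sources from an inner node leaves its depth within $L+1$ steps.
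\end{definition}

Given values $x$ of the nodes of depth at most $k$, set every deeper node equal to its source and define
\[
W_k(x)=\sum_{e:\,k(e)\ge k}\gamma^{k(e)-k}f_e(x).
\]
The gadget \emph{realizes} the function $W_0$ of its inputs. It is \emph{forcing} if the following holds for every inner node $v$ and all values of the other nodes of depth at most $k(v)$: making $v$ agree rather than disagree with its source increases $W_{k(v)}$ by an amount in $[\delta,M]$.

The gadget is \emph{local} if each unit square meets $O(1)$ nodes, parameters, and terms, and each term $e$ has three properties. It is bounded by $2/\gamma$ in absolute value, it involves at most two points at distance at most $\ell_0$, and it involves only nodes of depth at least $k(e)-3$.

A \emph{link} of strength $\beta\ge0$ is a term $-\beta|y-z|$, where $y$ and $z$ are bits. We use two operations on a link of depth $k$. Each replaces it by paths of links from $y$ to $z$, with all new nodes and links of depth $k+1$. One link of each path is its \emph{payload}. The source of a new node is its neighbor on the side away from the payload.
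\begin{itemize}
\item \emph{Splitting}, for $\beta\le1/\gamma$, uses $m$ paths with at most $L+2$ links each. Each payload has strength $\beta/(\gamma m)\le1/4$. Going from either end toward the payload, the other links have strengths $1,1-\delta,1-2\delta,\dots$, all of which are at least $1/2$.
\item \emph{Buffering}, for $\beta\le1$, uses one path with strengths $2/\gamma,\ \beta/\gamma,\ 2/\gamma$. The middle link is the payload.
\end{itemize}

\begin{lemma}
\label{lem:ops}
Splitting or buffering a link of a forcing gadget gives a forcing gadget that realizes the same function.
\end{lemma}
\begin{proof}
When the new nodes equal their sources, only the payloads contribute, and the new terms sum to $-(\beta/\gamma)|y-z|$. Hence $W_j$ is unchanged for $j\le k$. It is also unchanged for $j>k+1$. The function $W_{k+1}$ gains the new terms, which involve no old node of depth $k+1$. So the condition on the old nodes is preserved. A new node enters $W_{k+1}$ through two links, of strength $\beta_1$ toward its source and $\beta_2$ on the other side. Its gain from agreeing with its source lies in $[\beta_1-\beta_2,\beta_1+\beta_2]\subseteq[\delta,M]$.
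\end{proof}

The main difficulty is to shorten a long link without crowding unboundedly many nodes near its ends. For this purpose, we reserve one of two open regions for each link. In coordinates where its ends are $(0,0)$ and $(\ell,0)$, and with $\xi(X)=\min\{X,\ell-X\}$, these are
\[
\text{\emph{wedge} link: }\ |Y|<\theta\,\xi(X),\qquad\qquad
\text{\emph{strip} link: }\ |Y|<\min\{\xi(X)/2,\sqrt\ell\}.
\]
Many wedge links fit around a common end, and many strip links fit side by side. We build each kind from shorter links of both kinds.

\begin{lemma}
\label{lem:link}
Consider a wedge or strip link of strength at most $1$ and length $\ell\ge1$, with ends at rational points. Suppose that its depth exceeds that of its nodes by at most $1$. Splitting and buffering can replace it by links of length in $[1,\ell_0]$ and strength at most $2/\gamma$, whose regions are pairwise disjoint subsets of its region. The depth of each resulting link exceeds that of its nodes by at most $3$. The construction takes time polynomial in $\ell$ and the input size.
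\end{lemma}
\begin{proof}
We first locate the region of a tilted link. Suppose that the link makes an angle $\psi$ with the horizontal, where $|\tan\psi|\le1/2$. A point of its region with coordinates $(X',Y')$ in the frame of the link has $|Y'|<X'/2$. Its horizontal distance from the left end is therefore at least $\frac34X'\cos\psi$, and its vertical distance from the link is $|Y'|/\cos\psi$. Since $\cos^2\psi\ge4/5$, we obtain three facts.
\begin{itemize}
\item[(i)] The region lies strictly between the vertical lines through the ends.
\item[(ii)] Seen from the left end, points of a wedge region have slopes within $2\theta$ of that of the link.
\item[(iii)] A strip region of horizontal extent $H$ lies within vertical distance $2\sqrt H$ of the link.
\end{itemize}
Now take a triangle whose base is vertical, has half-height $g$, and lies at horizontal distance $4g$ from the apex. Suppose that the median from the apex has slope at most $\theta$ in absolute value. Cut the base into $m$ equal parts and join the apex to their midpoints by wedge links. Each part spans a range of slopes of width $1/(2m)=4\theta$. By (i) and (ii), the $m$ regions are disjoint and lie in the triangle. We call these links a \emph{fork}. Their lengths lie in $[4g,5g]$.

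If $\ell\le\ell_0$, we keep the link. Otherwise, we apply one of the following two constructions. The positions are symmetric about the line $X=\ell/2$.

\emph{Strip link.} Choose $g\in(\sqrt\ell/2,\sqrt\ell]$ so that $\ell/g$ is a power of two. Place a fork with apex $(0,0)$ and base $\{4g\}\times[-g,g]$, and place its mirror image at the other end. Join each of the $m$ tips to its mirror image by $L$ horizontal strip links of equal length. This gives $m$ paths of $L+2$ links. We use them to split the link, with the last link of each path as its payload. Each new strip has half-height at most $\sqrt{\ell/L}\le g/m$, so it stays in its own horizontal lane. All regions are therefore disjoint and lie in the original strip.

\emph{Wedge link.} Choose the integer $J\ge1$ for which $\rho_0=\ell/(2m^{2J})$ lies in $[\rho_*,m^2\rho_*)$. Put
\[
\rho_j=m^{2j}\rho_0,\qquad g_j=\theta\rho_j/m^j,\qquad X_j=\rho_j-4g_j\ \ (j<J),\qquad X_J=\rho_J=\ell/2 .
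\]
Cut the cone $|Y|<\theta X$ into $m^j$ \emph{sectors of order $j$} with equal ranges of slopes. The axis of a sector is the ray with its middle slope. At $X=\rho_j$, a sector of order $j$ has half-height $g_j$.

First buffer the link, placing the new nodes at $(X_0,0)$ and its mirror image. The two outer links are wedge links of length $X_0\le\ell_0$, so they are kept. Next, carry out stages $j=0,\dots,J-1$. Before stage $j$, each sector of order $j$ has a node on its axis at $X=X_j$, joined to its mirror image by a payload. We split this payload. Its $m$ paths start with the fork whose apex is that node and whose base is the cross-section of the sector at $X=\rho_j$. Each path continues by one strip link along the axis of a sector of order $j+1$, up to $X=X_{j+1}$. If $j<J-1$, a new payload joins this half of the path to its mirror image, and it is split at the next stage. If $j=J-1$, the halves meet in one node, and one of the two strip links is the payload.

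Each fork lies in its sector by convexity. By (iii), each strip of stage $j$ lies in its sector of order $j+1$, since
\[
2\sqrt{\rho_{j+1}}=2m^{j+1}\sqrt{\rho_0}\le\theta\rho_0m^{j-1}=g_j/m ,
\]
where we used $\sqrt{\rho_0}\ge16m^3$. Together with (i), this shows that all regions are disjoint and lie in the original wedge region.

In both constructions, the remaining links have lengths in $[1,3\ell/4]$. All have strength at most $1$, apart from the two kept links of the buffer. We apply the constructions recursively, which ends after $O(\log\ell)$ levels. Each final region has area at least $\theta/2$, so there are $O(\ell^2)$ final links. All coordinates above are rational multiples of $\ell$, so the new points are rational and can be computed in polynomial time.

Finally, consider the depths at one end of a link. A long strip link is replaced there by wedge links one level deeper. A long wedge link is replaced there by a kept link one level deeper. An intermediate payload behaves like a strip link in this respect. So the excess of depth at a node grows by at most $2$ from its initial value, which is at most $1$.
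\end{proof}

\subsection{Evaluating Circuits}
Long links allow the anticipated responses to evaluate a circuit. The input is first copied many times, so that no single node gains by misreporting.

\begin{lemma}
\label{lem:circuit}
Let $w,q\in\{0,1\}^N$, and let $\varphi$ be a string of parameters. Suppose that a circuit of fan-in two and depth $O(\log N)$ computes the binary digits of an integer $G(w,q;\varphi)\in[0,N^2]$, and put $F=G/(4N)$. One can construct in polynomial time a local gadget, in a square of polynomial size, in which the inputs $w_j$ and $q_j$ share a point for each $j$. The gadget depends on $\varphi$ only through its parameters. For every $\varphi$ such that flipping one bit of $(w,q)$ never changes $F$ by more than $1/4$, the gadget is forcing and realizes $F$.
\end{lemma}
\begin{proof}
Expand the circuit into formulas, and insert copying gates. This gives a layered circuit $\mathcal C$ of polynomial size and depth $D_2=O(\log N)$, with fan-in and fan-out at most two. Parameters are gates with no incoming wires. Let $G_{\max}=O(N^2)$ be the largest number that the output digits can represent.

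Use $D_1$ initial layers of copying gates with fan-out $m$ to make $m^{D_1}$ copies of $(w,q)$, and feed each into its own copy of $\mathcal C$. Since $\gamma m\ge4$, we can choose $D_1=O(\log N)$ so that
\[
\omega:=\frac{\gamma^{-D}m^{-D_1}}{4N}\le\frac1{4G_{\max}},\qquad\text{where } D=D_1+D_2 .
\]
For each wire from a gate $u$ in layer $k-1$ to a gate $v$ in layer $k$, create two nodes of depth $k$, a \emph{corner} and a \emph{port}. The value of a gate is its Boolean function applied to its ports. Join the value of $u$ to the corner with strength $1$, and the corner to the port with strength $1/2$, using strip links of depth $k$. The source of the corner is the value of $u$, and the source of the port is the corner. Each output gate of place value $2^l$ contributes a term of depth $D$, equal to $\omega2^l$ times its value.

Then $W_k$ is the sum of the links of depth $k$ and a function $H_k$ of the gate values in layer $k$. Here $H_k$ is $\gamma^{D-k}$ times the sum of the output terms when all later layers are evaluated correctly. If $k\le D_1$, flipping one port changes at most one input bit in each of $m^{D_1-k}$ copies of $\mathcal C$. It thus changes $H_k$ by at most
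\[
\gamma^{D-k}\,\omega\, m^{D_1-k}N=(\gamma m)^{-k}/4\le1/4 .
\]
If $k>D_1$, it affects only one copy, and the change is at most $\omega G_{\max}\le1/4$. So the gain from agreeing with the source lies in $[1/2,3/2]$ for a corner and in $[1/4,3/4]$ for a port. The gadget is forcing, and $W_0=\gamma^D\omega m^{D_1}G=F$.

Number the gates from $1$ to $p$, giving $w_j$ and $q_j$ the same number, and put $\Lambda=4p$. Place gate $v$ and its ports at $(v\Lambda,v\Lambda)$, and the corner of a wire from $u$ to $v$ at $(v\Lambda,u\Lambda)$. Every link is horizontal or vertical, and its strip has half-width at most $\sqrt{p\Lambda}=\Lambda/2$. Hence no point lies in more than $2m+2$ regions. Apply Lemma~\ref{lem:link} to every link. The final regions have diameter $O(1)$, have area at least $\theta/2$, and overlap at most $2m+2$ times. So each unit square contains ends of only $O(1)$ links, and the gadget is local. Lemma~\ref{lem:ops} completes the proof.
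\end{proof}

\subsection{Passing Information Backward in Time}
We turn a local gadget with paired inputs $(w,q)$ into a team game that starts a new run at every step. Tile the plane by squares of side $\ell_0+1$. The agents are the tiles of a square array that covers the gadget.

\textit{Actions}. Each input $w_j$ and each inner node is a \emph{switch}, owned by the agent whose tile contains it. An action consists of one binary value for each switch of the agent.

\textit{States and Dynamics}. An agent stores the parameters in its tile, which never change. For each switch, it stores an \emph{override} in $\{\mathrm{none},0,1\}$. A switch without an override is \emph{free}. The \emph{effective value} of a switch is the chosen value if the switch is free, and the override otherwise. The agent also stores the last four effective values of each switch. Initially, all switches are free and all past values are $0$.

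In addition, each agent stores one cell of a fixed multi-track Turing machine, whose tape follows a path that snakes through the grid. A step of this machine is a nearest-neighbor rule, which we extend arbitrarily to invalid configurations. The machine ignores the actions. It can read parameters and write overrides. Its initial tape lists the positions of the switches and the largest depth $\bar k$ in the gadget. It first determines a word $w^*\in\{0,1\}^N$. It then permanently overrides each $w_j$ by $w_j^*$, and afterwards each inner node by $0$, in order of nondecreasing depth. It waits more than $\bar k$ steps between consecutive overrides. Once $w^*$ is known, this requires only the list, binary counters, and a marker that is moved to the listed cells.

\textit{Rewards}. In run $\tau$, let $x_v^\tau$ be the effective value of switch $v$ at time $\tau+k(v)$. The remaining inputs of the run are $q^\tau=w^{\tau-1}$. The team reward at time $t$ is
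\[
\sum_e f_e\big(x^{t-k(e)}\big).
\]
The points of a term lie in equal, adjacent, or diagonally adjacent tiles, and hence in one set $\cN_i$. The values that it needs are at most four steps old. Thus each term can be included in one $r_i$, and each $r_i$ receives $O(1)$ bounded terms. A common affine map, depending only on $\gamma$, brings all $r_i$ into $[0,1]$. This changes only the constant $c$, so we ignore it below.

\begin{lemma}
\label{lem:back}
Let the gadget be forcing and realize $F$. Suppose that, for all $w,q$ and all $j$ with $w_j\ne w_j^*$, flipping $w_j$ increases
\begin{equation}
\label{eq:guide}
F(w,q)+\gamma F(w^*,w)
\end{equation}
by an amount in $[\delta,M]$. If $c>0$ is small enough in terms of $\gamma$, then every accurate policy plays $w=w^*$ at the initial state with probability at least $2/3$.
\end{lemma}
\begin{proof}
We consider all histories $h$ that start at the initial state, including those with deviations. In \emph{nominal play}, each free $w_j$ is set to $w_j^*$, and each free inner node is set to the effective value of its source in the same run. Let $\bar V(h)$ and $\bar Q(h,a)$ be the value function and Q-function of nominal play. To \emph{correct} a free switch in a joint action means to flip it so that it obeys this rule, given the other switches.

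We claim that a correction at time $t$ increases $\bar Q(h,a)$ by an amount in $[\delta,M]$. An inner node of depth $k$ affects only run $t-k$. Since it is free, the order and spacing of the overrides ensure that all deeper nodes are free in that run. The run therefore contributes $W_k$ to $\bar Q$, and the claim follows because the gadget is forcing. A switch $w_j$ affects only runs $t$ and $t+1$. Since it is free, all inner nodes are free in both runs. Also, $w^{t+1}=w^*$ under nominal play, with or without overrides. The two runs therefore contribute (\ref{eq:guide}), which proves the claim.

Let $\pi$ be accurate. Let $e_t$ be the largest value of $|V^\pi(s)-\bar V(h)|$ over histories $h$ of length $t$, where $s$ is the last state of $h$. Once all switches are overridden, actions have no effect, so $e_t=0$ for large $t$. We prove $e_t\le\delta/4$ by backward induction.

Assume that $e_{t+1}\le\delta/4$, and fix $h$ and $s$ at time $t$. Then $|Q^\pi(s,a)-\bar Q(h,a)|\le\gamma\delta/4$ for all $a$. Hence a correction increases $Q^\pi(s,a)$ by an amount in $[\delta/2,2M]$. Let $p_v$ be the probability under $\pi(\cdot|s)$ that the effective value of switch $v$ differs from its value under nominal play at $h$. It is zero if $v$ is overridden. Put $p_v'=p_u$ if $v$ has a source $u$ of the same depth, and $p_v'=0$ otherwise.

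The owner $i$ of a free switch $v$ can draw an action from $\pi_i(\cdot|s)$ and then reset $v$ to its nominal value. Whenever this changes $v$ and the source has its nominal value, it is a correction. The expected gain in $Q_i^\pi$ is therefore at least
\begin{equation}
\label{eq:gain}
\tfrac\delta2\,(p_v-p_v')-2Mp_v' .
\end{equation}
If $\pi$ is $c$-supported, this gain is at most $cp_v$. For $c<\delta/2$, we see that $p_v'=0$ implies $p_v=0$, so all $p_v$ vanish. If $\pi$ is a $(c/n)$-equilibrium, the gain is at most $c/n$ by (\ref{eq:onestep}). Then (\ref{eq:gain}) gives
\[
p_v\le \frac{2c}{\delta n}+\Big(1+\frac{4M}\delta\Big)p_v' .
\]
Chains of sources of the same depth have length at most $L+1$, so $p_v=O(c/n)$. There are $O(n)$ switches. In both cases, a small enough $c$ thus ensures
\begin{equation}
\label{eq:errors}
\sum_v p_v\le\min\Big\{\frac13,\ \frac{(1-\gamma)\delta}{4M}\Big\}.
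\end{equation}
Flipping one switch changes $\bar Q$ by at most $M$. Therefore $|V^\pi(s)-\bar V(h)|\le\gamma\delta/4+M\sum_vp_v\le\delta/4$, which completes the induction. The lemma follows from (\ref{eq:errors}) at $t=0$.
\end{proof}

\noindent\textbf{Proof of Main Result (Theorem~\ref{thm:main}):}
For part (a), take $N=1$, a single parameter $\varphi$, and one strip link $F=-|w-\varphi|$ of depth $0$. Place it along the middle row of the grid, with the tiles of its ends about $3\sqrt n/4$ hops apart. Lemmas~\ref{lem:ops} and~\ref{lem:link} give a local forcing gadget that realizes $F$. The strip has area $O(n^{3/4})$, so the list of switches takes $O(n^{3/4}\log n)$ cells and fits on the tape. The machine reads $\varphi$ and sets $w^*=\varphi$. Flipping a wrong $w$ increases (\ref{eq:guide}) by $1$.

The initial states for $\varphi=0$ and $\varphi=1$ differ only at the agent that stores $\varphi$. By Lemma~\ref{lem:back}, an accurate policy plays $w=\varphi$ with probability at least $2/3$ in both. This is impossible if the owner of $w$ observes at most $\sqrt n/2$ hops.

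For part (b), take the code of Theorem~\ref{thm:code}. By Gaussian elimination, fix a linear encoding of $\nu$-bit messages in which the message appears in $\nu$ designated coordinates. Put $\Delta=\lfloor\alpha N\rfloor\ge\alpha N/2$. Describe $\varphi$ by one parameter for each possible clause. Given $w$, apply the decoder, let $y$ be the designated coordinates of its output, and let $z$ be the encoding of $y$. Define
\[
G(w,q;\varphi)=\mathbf 1[y\text{ satisfies }\varphi]\cdot\max\{\Delta-|w-z|,0\}\cdot(N-|q-z|).
\]
Decoding, linear encoding, checking clauses, counting, and the final arithmetic all have circuits of fan-in two and depth $O(\log N)$. Let $\Gamma_\nu$ be the game built from the gadget of Lemma~\ref{lem:circuit}, on a grid of polynomial size that leaves enough tape. In the initial state $s_\varphi$, the parameters describe $\varphi$, and the tape also holds $\varphi$ and the encoding matrix. The machine tries all assignments and takes $w^*$ to be the encoding of a satisfying one.

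Suppose that this assignment is unique. If $|w-w^*|<\Delta$, then $z=w^*$. Otherwise, one of the first two factors of $G$ is zero. Hence, for all $w$ and $q$,
\[
F(w,q)=\frac1{4N}\max\{\Delta-|w-w^*|,0\}\,(N-|q-w^*|).
\]
Flipping one bit changes $F$ by at most $1/4$, so the gadget is forcing and realizes $F$. Flipping a wrong $w_j$ does not decrease $F(w,q)$, and it increases $F(w^*,w)$ by $\Delta/(4N)$. The increase in (\ref{eq:guide}) thus lies in $[\gamma\alpha/8,1/2]\subseteq[\delta,M]$. By Lemma~\ref{lem:back}, every accurate policy plays $w^*$ at $s_\varphi$ with probability at least $2/3$. The designated coordinates of $w^*$ are the satisfying assignment. The last claim follows from Theorem~\ref{thm:vv}. \hfill$\blacksquare$

\section{Proposed Algorithm}
\label{sec:alg}
We now change the design of the game. In the \emph{game with fee $\eta$}, each agent chooses at every step both its original action and whether to pay. Each payment lowers the team reward by $\eta$ and has no other effect. The optimal value $V^*$ is therefore unchanged.

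\begin{theorem}
\label{thm:fee}
Fix $\gamma\in(0,1)$ and $d\ge1$. Consider any team game on a $d$-dimensional grid with equal sides, and any $\eta\in(0,1]$. The game with fee $\eta$ has a $2\eta$-supported $\kappa$-hop policy $\pi$ with $\kappa=O(\eta^{-2}\log(2/\eta))$. Its value, net of fees, satisfies
\[
V^\pi(s)\ge V^*(s)-\frac{\eta n}{1-\gamma}\qquad\text{for all } s .
\]
Each agent can compute its policy from its position in the grid and the rewards and transition probabilities within $\kappa$ hops.
\end{theorem}

The idea is to fix a value function with short-range interactions in advance, and to choose actions that are nearly in equilibrium for it. These actions would normally produce a different value function with longer range, as in Section~\ref{sec:limits}. The expected payments cancel that difference exactly. Put
\begin{gather*}
K=\sum_{t\ge0}\gamma^t(2t+3)^d,\qquad K_0=(2d+1)(1+K),\qquad K_1=2^d+(2d+1)K_0,\\
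\lambda=\eta/(2K_1),\qquad b=\lceil1/\lambda\rceil .
\end{gather*}
Let $l_*$ be the least positive integer $l$ with $(1+\lambda/(2K_0))^l>(4bl+1)^d$. Put $\rho=2bl_*$ and $\rho'=2^{d+1}\rho$. Both are $O(\eta^{-2}\log(2/\eta))$. In this section, distances are in the $\ell_\infty$ norm, and $\mathcal D(z,r)$ is the set of agents within distance $r$ of $z$. If the side of the grid is less than $b$, a deterministic optimal policy with no payments proves the theorem. Otherwise, the algorithm has three steps.

\textit{Step 1: Block values}. Partition the grid into boxes $B$ with sides in $[b,2b)$. For each $B$, hold all outside states and actions at fixed values. Let $U_B(s_B)$ be the optimal value of the resulting problem with reward $\sum_{i\in B}r_i$. Using the true rewards and transitions, define
\[
f_B(s,a)=\sum_{i\in B}r_i(s,a)+\gamma\,\mathbb E[U_B(s_B')\mid s,a]-U_B(s_B),\qquad f=\sum_Bf_B,\qquad U=\sum_BU_B .
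\]

\textit{Step 2: Actions}. Divide the cubes $\mathcal D(z,3\rho')$, $z\in4\rho'\mathbb Z^d$, into $2^d$ classes according to the parities of the coordinates of $z/(4\rho')$. At state $s$, start from a fixed joint action $x$. In phase $k=1,\dots,2^d$, each cube of class $k$ replaces its part of $x$ by a maximizer of
\[
f(s,y)-k\lambda|y-x|
\]
over the $y$ that agree with $x$ outside that cube. Ties are broken lexicographically. The agents play the final joint action $x(s)$.

\textit{Step 3: Payments}. Each agent of block $B$ pays with probability
\begin{equation}
\label{eq:pay}
\frac12+\frac{f_B(s,x(s))}{\eta|B|}.
\end{equation}

Each $f_B$ involves only agents within distance $2b$ of each other. Cubes of the same class are farther apart than this, so their updates do not interact. Let $\partial B$ be the set of agents in $B$ with a neighbor outside $B$, so that $|\partial B|\le2d\lambda|B|$.

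\begin{lemma}
\label{lem:blocks}
Changing the action of one agent changes the functions $f_B$ by at most $K_0$ in total absolute value. Moreover, $f_B(s,a)\le K_0\lambda|B|$ for all $s,a$, and $f_B(s,a)\ge-K_0\lambda|B|$ whenever $a_B$ is optimal at $s_B$ for the block problem.
\end{lemma}
\begin{proof}
Suppose that two block states differ only on a set $E$, and let $E^t$ be the set of agents within distance $t$ of $E$. Under the same action, the rewards agree outside $E^1$, and the next states can be coupled to agree outside $E^1$. By induction on value iteration, the two values of $U_B$ differ by at most $\sum_{t\ge0}\gamma^t|E^{t+1}|\le K|E|$.

It follows that changing the rewards and next-state distributions of $j$ agents of $B$ changes $f_B$ by at most $(1+K)j$. One action affects at most $2d+1$ agents, which gives the first claim. The true system and the block problem differ only at $\partial B$. So $f_B$ is within $(1+K)|\partial B|\le K_0\lambda|B|$ of the optimal advantage function of the block problem. That function is nonpositive and vanishes at optimal actions.
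\end{proof}

Fix $s$ and omit it from the notation. A joint action $x$ is \emph{$\mu$-stable} on a set $E$ if $f(y)-f(x)\le\mu|y-x|$ for all $y$ that agree with $x$ outside $E$. This property depends only on the actions within distance $2b$ of $E$. The next lemma adapts the method of improving sets with increasing thresholds from~\cite{balliu}.

\begin{lemma}
\label{lem:stable}
The joint action $x(s)$ is $2^d\lambda$-stable on every block.
\end{lemma}
\begin{proof}
We first show that phase $k$ does not change the action of agent $i$ if $x$ is $(k-1)\lambda$-stable on $\mathcal D(i,\rho)$ before that phase. Suppose instead that the maximizer $y$ of a cube has $y_i\ne x_i$. Let $Z_l$ be the set of agents in $\mathcal D(i,2bl)$ at which $x$ and $y$ differ, and let $n_l=|Z_l|$, so that $n_0=1$. For $l<l_*$, obtain $x'$ and $y'$ from $x$ and $y$ by exchanging their entries on $Z_l$. Optimality of $y$ and stability of $x$ give
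\[
f(y)-f(y')\ge k\lambda n_l,\qquad f(x')-f(x)\le(k-1)\lambda n_l .
\]
Both differences are the effect of the same change on $Z_l$. Their surroundings differ at no more than $n_{l+1}-n_l$ agents within distance $2b$ of $Z_l$. By Lemma~\ref{lem:blocks}, $\lambda n_l\le2K_0(n_{l+1}-n_l)$. Thus $n_{l_*}\ge(1+\lambda/(2K_0))^{l_*}>(4bl_*+1)^d$, which exceeds the number of agents in $\mathcal D(i,2bl_*)$. This is a contradiction.

Now fix any agent $i$. The set $\mathcal D(i,\rho')$ lies in a cube of some class $k$. By the triangle inequality, $x$ is $k\lambda$-stable on this cube after phase $k$. Suppose that $x$ is $k\lambda$-stable on $\mathcal D(i,r)$ before a later phase. By the first part, that phase changes nothing in $\mathcal D(i,r-\rho)$, so $x$ remains $k\lambda$-stable on $\mathcal D(i,r-2\rho)$. There are at most $2^d-1$ later phases. Hence $x(s)$ is $2^d\lambda$-stable on $\mathcal D(i,2\rho)$, which contains the block of $i$.
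\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:fee}:}
We first check that (\ref{eq:pay}) is a probability. Obtain $y$ from $x=x(s)$ by using an optimal block action on $B$. The functions $f_{B'}$ with $B'\ne B$ depend on the actions in $B$ only through $\partial B$. Lemmas~\ref{lem:blocks} and~\ref{lem:stable} therefore give
\[
f_B(x)\ge f_B(y)-K_0|\partial B|-2^d\lambda|B|\ge-K_1\lambda|B| .
\]
Together with the upper bound in Lemma~\ref{lem:blocks}, this shows that $|f_B(x)|\le\eta|B|/2$, as required.

The expected total payment at $s$ is $\eta n/2+f(s,x(s))$. By the definition of $f$, the expected net reward is therefore
\[
U(s)-\gamma\,\mathbb E[U(s')\mid s,x(s)]-\eta n/2 .
\]
The discounted sum telescopes, and we obtain the exact identity
\begin{equation}
\label{eq:value}
V^\pi(s)=U(s)-\frac{\eta n}{2(1-\gamma)}\qquad\text{for all } s .
\end{equation}
Up to a function of $s$ alone, the Q-function of $\pi$ is thus $f(s,a)$ minus the fees paid. By Lemma~\ref{lem:stable}, an agent gains at most $2^d\lambda\le\eta$ by changing $x_i(s)$. It gains at most $\eta$ by not paying. Hence $\pi$ is $2\eta$-supported.

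Lemma~\ref{lem:blocks} also gives $f(s,a)\le\eta n/2$ for all $s,a$. Telescoping along an optimal policy yields $V^*\le U+\eta n/(2(1-\gamma))$, and the value bound follows from (\ref{eq:value}). Finally, each of the $2^d$ phases extends the range of dependence on the states and the model by at most $6\rho'+2b$, and Step 3 adds at most $2b$. Hop distance is at most $d$ times $\ell_\infty$ distance, so $\kappa=O(\rho')$. \hfill$\blacksquare$

\medskip
The designer may instead collect each expected payment as a toll in $[0,\eta]$ that depends only on the $\kappa$-hop state. Identity (\ref{eq:value}) still holds, and $x(\cdot)$ is then a deterministic $\eta$-supported policy of the game with tolls.

\section{Illustrative Examples}
\label{sec:examples}

\subsection{Sensor Coverage Problem}
Consider a grid version of the coverage problem in~\cite{sg}. The state of sensor $i$ is its location, and its action is a direction of motion. Its motion may be noisy and may be obstructed by its neighbors. Let $r_i$ be the probability that some sensor in $\cN_i$ detects an event in the area of sensor $i$. Theorem~\ref{thm:fee} applies however strongly the sensors overlap or obstruct each other. With $\eta=(1-\gamma)\epsilon/2$ for $\epsilon\in(0,1]$, it gives an $\epsilon$-equilibrium of the game with fee $\eta$. The discounted coverage per sensor is within $\epsilon/2$ of the optimum, and the radius does not depend on the number of sensors.

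\subsection{A Game with Local Rewards}
In the model of~\cite{sg}, agent $i$ receives only $r_i$, equilibrium is defined through its own value function $V_i^\pi$, and the game is assumed to have an exact potential at every state. The hardness extends to that model on general graphs, at inverse polynomial accuracy.

\begin{corollary}
For every rational $\gamma\in(0,1)$, there is a constant $C'$ such that Theorem~\ref{thm:main}(b) and its consequence for circuits hold for the $n^{-C'}$-equilibria of a family of MPGs with local rewards. These games have bounded degree, stochastic transitions, and local state and action sets of constant size.
\end{corollary}
\begin{proof}
Take $N$ agents that own the switches $w_j$ and lie on the tape of the machine. All other agents have one action and zero reward, and there are no inner nodes. Each gate of the layered circuit $\mathcal C$ for $G$ is an agent, whose next state is its Boolean function of the states of its predecessors. The output digits feed a binary tree with leaves of equal depth, in which each vertex copies one of its children at random. We choose the probabilities so that the root is a bit of mean $G/G_{\max}$. A second binary tree copies this bit to $N$ leaves of equal depth. The reward of agent $j$ is the state of leaf $j$, which is its neighbor.

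From any initial state, these $N$ rewards agree once the initial contents of the second tree have been flushed, and they do not depend on the policy before then. Thus $V_j^\pi(s)-V_1^\pi(s)$ does not depend on $\pi$, and $V_1^\pi$ is an exact potential.

At states reachable from $s_\varphi$, the actions at time $t$ are rewarded after a fixed delay $D'=O(\log N)$. Hence the value function and Q-function of agent $j$ equal a function of the state plus $\zeta$ times those of the team reward $F(w^t,w^{t-1})$, where $\zeta=4N\gamma^{D'}/G_{\max}\ge n^{-O(1)}$. The proof of Lemma~\ref{lem:back} applies to the gadget with the single term $F$. It uses locality only to bound the number of switches, and the random copies can be included in the history because they affect neither $F$ nor the overrides. So every $(c\zeta/n)$-equilibrium plays $w^*$ at $s_\varphi$ with probability at least $2/3$.
\end{proof}

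\section{Conclusion \& Future Work}
\label{sec:conclusion}
Local dynamics, identical interests, and a fixed discount factor do not make well-supported equilibria scalable, even on a grid and at constant accuracy. A small optional fee restores scalability on grids and also gives near-optimal performance per agent.

Our negative results use the requirement of equilibrium at every state, and they do not address equilibria defined from one initial distribution. Their constants are far from practical. We also do not know whether every team on the grid, with no fee, has a mixed $\epsilon$-equilibrium of bounded radius for each fixed $\epsilon$ once the support condition is dropped. Other open directions are well-supported equilibria on the ring, where the parallel paths of Lemma~\ref{lem:link} do not fit, the best dependence of the radius on $\eta$, and a version of Theorem~\ref{thm:fee} that learns from samples.

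\end{document}
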